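\documentclass[11pt,a4paper]{article}
\usepackage[textwidth=6.7in,textheight=24.5cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\bibpunct{(}{)}{;}{a}{,}{,}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\Ps}{\mathcal{P}}
\newcommand{\Ls}{\mathcal{L}}
\newcommand{\Ns}{\mathcal{N}}
\newcommand{\Is}{\mathcal{I}}
\newcommand*\diff{\mathop{}\!\mathrm{d}}
\def\ppn{\vskip 6pt\noindent}
\numberwithin{equation}{section}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]

\begin{document}
\title{Density estimation in the presence of a singular component:\\ minimax rates and the critical dimension $d/2$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
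\noindent A sample of size $n$ is drawn from $P=f\diff x+\nu$ on the unit cube of $\R^d$. Here $\sqrt f$ lies in a known $s$-H\"older ball, and $\nu$ is an unknown measure of arbitrary mass which charges at most $Ar^{-m}$ dyadic cubes of each side $r$, with $0<m<d$ and $A\ge2$. When $m<d/2$, such a component moves the nearest-neighbour wavelet coefficients of Aya Moreno, Geenens and Penev by only $O(n^{-1/2})$. This paper shows that $d/2$ is critical for all estimators. Below it, the mass and the wavelet coefficients of $f$ can be estimated, to first order, as if the observations from $\nu$ were labelled. Above it, no estimator of these quantities, or of a coefficient of $\sqrt f$, is uniformly root-$n$ consistent, however large $s$ is. The minimax rate for $\sqrt f$ in $L_q$, $2\le q\le\infty$, is shown to be exactly
\[n^{-s/(2s+d)}+(n\log n)^{-(s+d/q)/(2s+\kappa)},\qquad \kappa=d^2/(d-m).\]
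It is attained by a non-negative estimator which uses no information about $\nu$, $m$ or $A$. In particular, the classical Hellinger rate survives if and only if $m\le d(2s+d)/(4s+d)$.
\end{abstract}

\section{Introduction}

Wavelet methods reduce the estimation of a density $f$ on $\R^d$ to the estimation of coefficients. The classical estimator \citep{DJKP} is built on the first of the quantities
\[\alpha^*(\phi)=\int\phi(x)f(x)\diff x,\qquad \alpha(\phi)=\int\phi(x)\sqrt f(x)\diff x,\]
where $\phi$ runs through a wavelet basis. Shape-preserving estimators are built on the second, so that squaring returns a non-negative function \citep{PD,PV}. In dimension $d$, \citet{AGP} estimate $\alpha(\phi)$ by
\begin{equation}\label{eq:S}
S_n(\phi)=\frac{\Gamma(k)}{\Gamma(k+1/2)}\,\frac1{\sqrt n}\sum_{i=1}^n\phi(X_i)\sqrt{V_{(k);i}},
\end{equation}
where $V_{(k);i}$ is the volume of the ball centred at $X_i$ which reaches its $k$th nearest neighbour.

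\ppn All this work supposes that the sampled distribution has a density. Multivariate data often mix a diffuse part with a part lying on a thin set: earthquakes on faults, galaxies on filaments, records with rounded or tied coordinates. The distribution is then
\begin{equation}\label{eq:model}
P=f\diff x+\nu,
\end{equation}
with $\nu$ singular. Empirical averages estimate $\int\phi\diff P$, and are inconsistent for $\alpha^*(\phi)$. The statistic (\ref{eq:S}) behaves differently, because observations from $\nu$ crowd together and receive small weights. Indeed, singular components are known to leave the leading term of Euclidean edge-length functionals unchanged \citep{BHH,Yukich}. It will be seen that the effect of $\nu$ on (\ref{eq:S}) is even $O(n^{-1/2})$ when its support has dimension $m<d/2$, the factor $1/2$ coming from the square root. This raises two questions. Is that threshold peculiar to (\ref{eq:S})? And how accurately can the absolutely continuous part of a distribution be recovered at all?

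\ppn Some restriction on $\nu$ is needed for uniform results, since the empirical measure of a very large sample from $f$ is singular and cannot be told from $f\diff x$. Minimax theory under Huber contamination restricts the mass of $\nu$ \citep{CGR,LG,USP}, and the error does not vanish unless that mass does. \citet{SR} deal with atomic $\nu$ by setting repeated observations aside. \citet{BR} separate features from clutter through a mixture model for nearest-neighbour distances. \citet{RW} allow lower-dimensional components in clustering, and \citet{GPVW} estimate a manifold observed in clutter, so that $f$ is the nuisance. We are not aware of minimax results for $f$ when only the dimension of $\nu$ is restricted.

\ppn This paper answers both questions, for H\"older $\sqrt f$ on the unit cube and under a uniform bound on the box-counting numbers of $\nu$. Section \ref{sec:def} defines the estimators. Section \ref{sec:coef} shows that $d/2$ is the critical dimension for root-$n$ estimation of coefficients. The obstruction is that random Cantor measures of dimension above $d/2$ can imitate a smooth increase in a positive density. Section \ref{sec:root} gives the minimax rate for $\sqrt f$ up to constants, for all $s>0$, $0<m<d$ and $2\le q\le\infty$. Section \ref{sec:ccl} lists what remains open. Proofs are collected in the Appendix.

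\section{Definition of the estimator}\label{sec:def}

\subsection{Motivation}

Let $\Is=[0,1)^d$ and $g=\sqrt f$. Dyadic cubes are half-open, and those of side $2^{-j}$ are said to have level $j$. For $r\in\{1,\frac12,\frac14,\dots\}$, let $N_\nu(r)$ be the number of dyadic cubes of side $r$ which are \emph{charged}, that is, have positive $\nu$-measure. Suppose that $N_\nu(r)$ is of order $r^{-m}$, and put
\[\gamma=d-m,\qquad \kappa=\frac{d^2}{d-m},\qquad h_n=(n\log n)^{-1/(2s+\kappa)}.\]

\ppn The following heuristic explains $\kappa$. On a cube of side $h$, an $s$-smooth $g$ is a polynomial up to an error $h^s$. Cut this cube into cells of side $r$. The charged cells have total volume at most of order $r^\gamma$, so they are a minority when $r^d$ is a small multiple of $h^\kappa$. In any other cell, the square root of the count measures $g$ with an error of order $(nr^d)^{-1/2}$, whatever the value of $g$ \citep[compare][]{BCZZZ}. A polynomial agreeing with most cells is thus accurate to $h^s+(nh^\kappa)^{-1/2}$. This is the usual trade-off, with $\kappa$ in place of $d$.

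\ppn A further logarithm can be gained, because the counts in charged cells are still approximately Poisson. One can therefore estimate the proportion of cells whose \emph{means} agree with a polynomial, at a resolution finer than the noise of one cell. Similar gains are known for non-smooth functionals \citep{LNS,HJWW} and for contaminated Gaussian location models \citep{CJ,CDRV}.

\ppn Specifically, let $\chi(z)=1-(\sin z/z)^2$. For $\omega>0$ and $y\ge0$, define the even entire function of $x$
\[\Lambda_\omega(x,y)=\chi(\omega(x-y))\,\chi(\omega(x+y))=\sum_{i\ge0}c_i(\omega,y)\,x^{2i}.\]
On the real line $0\le\chi\le1$ and $1-z^{-2}\le\chi(z)\le z^2/3$. Hence, for $x,y\ge0$,
\begin{equation}\label{eq:loss}
0\le\Lambda_\omega(x,y)\le1,\qquad 1-\frac2{\omega^2(x-y)^2}\le\Lambda_\omega(x,y)\le\frac{\omega^2(x-y)^2}3 .
\end{equation}
If $Y$ is Poisson with mean $\lambda$, then
\[U_\omega(Y,y)=\sum_{i=0}^Yc_i(\omega,y)\frac{Y!}{(Y-i)!}\]
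is unbiased for $\Lambda_\omega(\sqrt\lambda,y)$, and its variance is bounded uniformly in $\lambda$ and $y$ (Lemma \ref{lem:U}). This uniformity is what allows $\nu$ to have any mass. We write $\bar U_\omega$ for $U_\omega$ truncated at $\pm512e^{32\omega^2}$.

\subsection{Definition}\label{subsec:def}

Fix $s>0$ and $L>0$, let $\ell=\lceil s\rceil-1$, and set
\[\|g\|_{C^s}=\max_{|\iota|\le\ell}\|D^\iota g\|_\infty+\max_{|\iota|=\ell}\sup_{x\ne x'}\frac{|D^\iota g(x)-D^\iota g(x')|}{\|x-x'\|^{s-\ell}}.\]
For a cube $Q$, let $|Q|$ be its volume, $\|\cdot\|_Q$ the supremum norm on $Q$, and $\Pi_Q$ the set of polynomials of degree at most $\ell$ which are non-negative on $Q$. There is $L_1=L_1(s,d,L)\ge L$ such that, on each cube $Q$ of level $j$, every $g\ge0$ with $\|g\|_{C^s}\le L$ is within
\[t_j=L_12^{-js}\]
of $\Pi_Q$: take a Taylor polynomial and add its maximal error. Fix a maximal $t_j$-separated subset $\Ns_Q$ of $\Pi_Q$. By comparison of volumes, a ball of radius $Ct_j$ contains a bounded number of its points.

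\ppn Put
\[W_j=\frac n2\,2^{-jd}t_j^2,\qquad \omega_j^2=\frac{\log(eW_j)}{128}.\]
Let $J$ be the last level with $W_j\ge1$, and $J'$ the last level with $W_j\ge\log^3n$; throughout, $n$ is large. With $M_0\ge1$ and $c_0$ the constants of Lemma \ref{lem:poly}, let $\varepsilon=1/(128M_0)$, and choose $D$ such that
\begin{equation}\label{eq:D}
2^{-d/2}\sqrt\varepsilon\,\{c_0(D-2)-2\}\ge5 .
\end{equation}
For $j\le J$, let $r_j$ be the integer power of $2$ determined by
\begin{equation}\label{eq:r}
2^{-d}\varepsilon<\frac n2\,r_j^d\,t_j^2\,\omega_j^2\le\varepsilon .
\end{equation}
A cube of level $j$ splits into $M_j=(2^{-j}/r_j)^d\ge M_0W_j$ dyadic cubes of side $r_j$, called its \emph{cells}.

\ppn Draw $n'$ from the Poisson distribution with mean $n/2$, independently of the sample. If $n'>n$, set $\hat g=0$. Otherwise let $Y_B$ be the number of $X_1,\dots,X_{n'}$ in $B$, and for $Q$ of level $j$ define
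\[\hat\Ls_Q(u)=\frac1{M_j}\sum_{B\text{ cell of }Q}\bar U_{\omega_j}\big(Y_B,y_B(u)\big),\qquad y_B(u)=\Big(\frac n2\int_Bu^2\Big)^{1/2}.\]
For $j=0,\dots,J$ in turn, and each $Q$ of level $j$ with parent $Q'$, choose
\begin{equation}\label{eq:rec}
\hat u_Q\in\arg\min\big\{\hat\Ls_Q(u):u\in\Ns_Q,\ \|u-\hat u_{Q'}\|_Q\le(2^sD+2)t_j\big\},
\end{equation}
with $\hat u_{Q'}=0$ when $j=0$ and a fixed rule for ties. The set of candidates is finite and non-empty. The estimator of $\sqrt f$ is $\hat g=\hat u_Q$ on each cube $Q$ of level $J$, and that of $f$ is $\hat g^2$. Successive selection in local nets is a classical device \citep{LeCam,SN}. Here it requires $O(\sum_jr_j^{-d})=O(n\log n)$ evaluations of $\bar U$.

\ppn Now let $\phi$ be a bounded measurable function and $P_n$ the empirical measure. For each cube $Q$ of level $J'$, take the point nearest to $\int_Q\phi\diff P_n$ in the interval
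\begin{equation}\label{eq:clip}
\int_Q\phi\,\hat g^2\ \pm\ D'\,t_{J'}|Q|\sup|\phi| ,
\end{equation}
where $D'=D'(s,d,L)$ is a large constant. The sum of these numbers over $Q$ is the estimator $\hat\alpha^*(\phi)$. Finally, if it is known that $f\ge a>0$, compute $\tilde g=\max(\hat g,\sqrt a)$ from one half of the sample and $\hat\alpha^*$ from the other, and set
\[\hat\alpha(\phi)=\frac12\int\phi\,\tilde g+\frac12\,\hat\alpha^*(\phi/\tilde g).\]

\section{Asymptotic properties of the estimators of the coefficients}\label{sec:coef}

The model is described by three assumptions.

\begin{assumption}\label{a:sample}
$X_1,\dots,X_n$ are independent, with common distribution (\ref{eq:model}) on $\Is$, where $f\ge0$ and $\nu$ is a non-negative measure.
\end{assumption}
\begin{assumption}\label{a:f}
$\|\sqrt f\|_{C^s}\le L$.
\end{assumption}
\begin{assumption}\label{a:nu}
$N_\nu(r)\le Ar^{-m}$ for all $r\in\{1,\frac12,\dots\}$, where $0<m<d$ and $A\ge2$.
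\end{assumption}

Assumption \ref{a:nu} makes $\nu$ singular, so that (\ref{eq:model}) is the Lebesgue decomposition of $P$. For a suitable $A$, it holds for every measure on a finite union of Lipschitz images of cubes of dimension at most $m$, or on a set of upper box dimension less than $m$. Let $\Ps$ be the class of distributions (\ref{eq:model}) satisfying Assumptions \ref{a:f} and \ref{a:nu}. For a fixed $0<a\le\min(1,L^2)/4$, let $\Ps_a$ be the subclass where $f\ge a$. Constants $c,C>0$ may depend on $s,L,d,m,A,a,q$, but not on $n$ or $P$.

\ppn Call an observation \emph{genuine} if it was drawn from the component $f\diff x$, and let $P_n^\circ$ put mass $1/n$ at each genuine observation. Let $S_n^\circ(\phi)$ be the statistic (\ref{eq:S}), with the same factor $n^{-1/2}$, computed after deleting all other observations.

\begin{proposition}\label{p:nn}
Suppose that Assumptions \ref{a:sample} and \ref{a:nu} hold with $m<d/2$, and that there are more than $k$ genuine observations. Let $R$ be the supremum over $x\in\Is$ of the distance from $x$ to its $(k+1)$th nearest genuine observation. Then, almost surely, for all bounded $\phi$,
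\[|S_n(\phi)-S_n^\circ(\phi)|\le C(d,k,m)\,A\,n^{-1/2}R^{d/2-m}\sup|\phi|.\]
\end{proposition}
\begin{proof}See Appendix.\end{proof}

Always $R\le\sqrt d$, and $R\to0$ in probability if $f>0$ almost everywhere. For bounded compactly supported wavelets, the projection kernel at resolution $j$ has $L_2$-norm $O(2^{dj/2})$ in each variable. So $\nu$ moves the estimator of $\sqrt f$ in \citet{AGP} by at most $C(2^{dj}/n)R^{d-2m}$ in squared $L_2$-norm. This does not exceed the order of the variance term in their risk bound.

\ppn The next result covers all $m$. Let
\[e_n=\begin{cases}(n^{-1}\log^3n)^{(s+\gamma)/(2s+d)}&\text{if }m\le d/2,\\ (n\log n)^{-(s+d)/(2s+\kappa)}&\text{if }m>d/2.\end{cases}\]

\begin{theorem}\label{t:up}
Under Assumptions \ref{a:sample}--\ref{a:nu}, for every measurable $\phi$ with $|\phi|\le1$,
\[\sup_{P\in\Ps}\E\Big|\hat\alpha^*(\phi)-\int\phi\diff P_n^\circ\Big|\le Ce_n,\qquad\text{hence}\qquad\sup_{P\in\Ps}\E|\hat\alpha^*(\phi)-\alpha^*(\phi)|\le n^{-1/2}+Ce_n.\]
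If $s\ge d/2$, then also $\sup_{P\in\Ps_a}\E|\hat\alpha(\phi)-\alpha(\phi)|\le C(n^{-1/2}+e_n)$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

For $m<d/2$ we have $e_n=o(n^{-1/2})$. Then $\sqrt n(\hat\alpha^*(\phi)-\alpha^*(\phi))$ is asymptotically centred normal with variance $\int\phi^2f-\alpha^*(\phi)^2$, exactly as with labelled data. The choice $\phi=1$ estimates the masses of the two components of $P$. Beyond $d/2$, no method retains the root-$n$ rate.

\begin{theorem}\label{t:low}
Let $m>d/2$ and $s>0$. Let $\phi$ be bounded and not almost everywhere zero on $\Is$, and let $T$ be either $\alpha^*(\phi)$ or $\alpha(\phi)$. There is $c>0$, depending also on $\phi$, such that for $n$ large enough
\[\inf_{\hat T}\sup_{P\in\Ps_a}\E|\hat T-T|\ge c\,(n\log^4n)^{-(s+d)/(2s+\kappa)},\]
the infimum being over all estimators.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The exponent is that of Theorem \ref{t:up}. It is smaller than $1/2$ precisely when $\kappa>2d$, that is, when $m>d/2$. Smoothness therefore reduces the loss but does not move the threshold.

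\section{Asymptotic properties of the estimator of $\sqrt f$}\label{sec:root}

\subsection{Pointwise accuracy}

Call a cube of level $j\le J$ \emph{spoiled} if more than a quarter of its cells are charged. The first result places no condition on $\nu$.

\begin{proposition}\label{p:point}
Under Assumptions \ref{a:sample} and \ref{a:f}, $0\le\hat g\le C$. Moreover, to each cube $Q$ of level $j\le J$ corresponds an event $E_Q$, with $\P(E_Q)\le C\exp(-c\sqrt{W_j})$, such that on $\{n'\le n\}$
\[|\hat g(x)-\sqrt f(x)|\le C\,2^{-s\,j(x)}\qquad\text{for all }x\in\Is .\]
Here $j(x)$ is the first level at which the cube $Q$ containing $x$ is spoiled or $E_Q$ occurs, and $j(x)=J+1$ if there is none. The constants depend only on $s,L,d$.
\end{proposition}
\begin{proof}See Appendix.\end{proof}

Let $\Omega_n$ be the event that $n'\le n$ and no $E_Q$ of level at most $J'$ occurs. There are $O(n)$ such cubes, and $\P(n'>n)\le e^{-n/6}$, so
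\begin{equation}\label{eq:Omega}
\P(\Omega_n^c)\le Cn^{-2}.
\end{equation}

\subsection{Minimax rates in $L_q$}

\begin{theorem}\label{t:main}
Let $s>0$, $0<m<d$ and $2\le q\le\infty$. Under Assumptions \ref{a:sample}--\ref{a:nu}, as $n\to\infty$,
\[\inf_{\check g}\sup_{P\in\Ps}\Big(\E\|\check g-\sqrt f\|_q^2\Big)^{1/2}\ \asymp\ n^{-\frac s{2s+d}}+(n\log n)^{-\frac{s+d/q}{2s+\kappa}},\]
the infimum being over all estimators. The rate is attained by $\hat g$, which does not depend on $m$, $A$ or $q$. Over $\Ps_a$, the first term remains a lower bound. If $m>d/2$, so does the second, with $\log^4n$ in place of $\log n$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

For $q=\infty$ the second term always dominates. For $q=2$ the loss is the Hellinger distance, and the second term is negligible if and only if $(2s+d)^2\ge2s(2s+\kappa)$. When this inequality fails, $m>d/2$ and the second term is larger by a power of $n$. This gives the following corollary.

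\begin{corollary}
Over $\Ps$, and also over $\Ps_a$, the minimax squared Hellinger risk is of order $n^{-2s/(2s+d)}$ if and only if
\[m\le d\,\frac{2s+d}{4s+d}.\]
This holds for every $s>0$ if and only if $m\le d/2$.
\end{corollary}

For instance, with $s=2$, one-dimensional sets in the plane leave the rate unchanged, whereas two-dimensional sets in $\R^3$ do not. Structures of positive thickness $\varsigma$ can be treated as well, although $f$ is then only approximately identified.

\begin{corollary}\label{c:thick}
Replace the bound in Assumption \ref{a:nu} by $r^dN_\nu(r)\le A\max(r,\varsigma)^{d-m}$. Uniformly in $0\le\varsigma\le1$, the minimax squared Hellinger risk over the resulting pairs $(f,\nu)$ is of order
\[n^{-2s/(2s+d)}+(n\log n)^{-(2s+d)/(2s+\kappa)}+\varsigma^{(d-m)(2s+d)/d},\]
and it is attained by the same estimator $\hat g$.
\end{corollary}
\begin{proof}See Appendix.\end{proof}

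\section{Conclusions and future work}\label{sec:ccl}

The square root in the weights of \citet{AGP} was introduced to keep a density estimate non-negative. It also protects the estimate from singular components of dimension below $d/2$, and no estimator of a coefficient keeps the root-$n$ rate above that dimension. Over the class $\Ps$, the cost of a singular component for estimating $\sqrt f$ is governed by the effective dimension $d^2/(d-m)$.

\ppn Several points are left open. For $m>d/2$, the upper and lower bounds for coefficients differ by a power of $\log n$, as do the second terms over $\Ps_a$ in Theorem \ref{t:main}. At $m=d/2$, Theorem \ref{t:up} gives only $n^{-1/2}\log^{3/2}n$. The estimator uses $s$ and $L$, and its constants were chosen for the proofs; it has not been tested numerically. Finally, the least favourable measures live on large finite sets and on Cantor sets. Faster rates may be possible when $\nu$ is known to lie on a smooth manifold.

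\appendix
\section{Appendix}

\subsection*{Preliminaries}

Three lemmas serve the upper bounds, and two the lower bounds.

\begin{lemma}\label{lem:U}
If $Y$ is Poisson with mean $\lambda\ge0$, then $\E U_\omega(Y,y)=\Lambda_\omega(\sqrt\lambda,y)$ and $\E U_\omega(Y,y)^2\le32e^{32\omega^2}$.
\end{lemma}
\begin{proof}
Let $F(z)=\Lambda_\omega(\sqrt z,y)=\sum_ic_iz^i$, and write $(Y)_i$ for the falling factorial. Unbiasedness follows from $\E(Y)_i=\lambda^i$ and absolute convergence. Since $|\sin z/z|\le e^{|\operatorname{Im}z|}$,
\[|F(z)|\le4\exp(4\omega|\operatorname{Im}\sqrt z|).\]
Let $Z$ be standard complex Gaussian, so that $|Z|^2$ is exponential with mean $1$, and put $\zeta=\lambda+\sqrt\lambda Z$. For real $u,v$,
\[\E(1+u)^Y(1+v)^Y=e^{\lambda(u+v+uv)}=\E e^{u\zeta+v\bar\zeta}.\]
Comparing coefficients gives $\E(Y)_i(Y)_{i'}=\E\zeta^i\bar\zeta^{i'}$. Hence $\E|\sum_{i\le I}c_i(Y)_i|^2=\E|\sum_{i\le I}c_i\zeta^i|^2$ for every $I$. By Cauchy's estimates, $\sum_i|c_i||\zeta|^i\le8\exp(4\omega\sqrt{2|\zeta|})$, which is square-integrable. Fatou's lemma and dominated convergence give $\E U_\omega^2\le\E|F(\zeta)|^2$.

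Take the root $\sqrt\zeta$ with non-negative real part. Then $|\sqrt\zeta-\sqrt\lambda|\,|\sqrt\zeta+\sqrt\lambda|=\sqrt\lambda|Z|$, and the second factor is at least $\sqrt\lambda$. So $|\operatorname{Im}\sqrt\zeta|\le|Z|$, which is also true for $\lambda=0$. Therefore
\[\E|F(\zeta)|^2\le16\,\E e^{8\omega|Z|}\le16e^{32\omega^2}\E e^{|Z|^2/2}=32e^{32\omega^2}.\qedhere\]
\end{proof}

Write $\langle u\rangle_B=(|B|^{-1}\int_Bu^2)^{1/2}$.

\begin{lemma}\label{lem:poly}
There are $M_0\ge1$ and $c_0>0$, depending only on $d$ and $\ell$, with the following property. If $Q$ is divided into $M\ge M_0$ congruent cubes and $u,v\in\Pi_Q$, then at least $7M/8$ of these cubes $B$ satisfy $|\langle u\rangle_B-\langle v\rangle_B|\ge c_0\|u-v\|_Q$.
\end{lemma}
\begin{proof}
By scaling, let $Q=\Is$. The polynomials $p$ of degree at most $\ell$ with $\|p\|_Q=1$ form a compact set. On it, the volume of $\{x\in Q:|p(x)|\le2\eta\}$ is upper semicontinuous in $p$ and decreases to $0$ as $\eta\downarrow0$. By Dini's theorem, it is at most $1/16$ for some $\eta>0$ and all such $p$. For $M\ge M_0$, each such $p$ oscillates by at most $\eta$ on each $B$. Thus, on all but $M/16$ of the cubes, $p$ has constant sign and $|p|\ge\eta$.

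For $u\ne v$, apply this to the normalised versions of $u-v$ and $u+v$. On at least $7M/8$ cubes,
\[|\langle u\rangle_B^2-\langle v\rangle_B^2|\ge\eta^2\|u-v\|_Q\|u+v\|_Q .\]
As $u,v\ge0$, we have $\langle u\rangle_B+\langle v\rangle_B\le2\|u+v\|_Q$. Take $c_0=\eta^2/2$.
\end{proof}

Let $v_j$ be the total volume of the spoiled cubes of level $j$. Under Assumption \ref{a:nu}, by (\ref{eq:r}),
\begin{equation}\label{eq:v}
v_j\le4r_j^dN_\nu(r_j)\le4Ar_j^\gamma\le C\Big(\frac{2^{2js}}{n\log(eW_j)}\Big)^{\gamma/d}.
\end{equation}

\begin{lemma}\label{lem:vol}
Under Assumption \ref{a:nu}, $v_j=0$ unless $2^{-j}\le Ch_n$. For finite $q>2\gamma/d$, $\sum_{j\le J}2^{-jsq}v_j\le Ch_n^{sq+d}$.
\end{lemma}
\begin{proof}
Put $z_j=2^jh_n$. Then $W_j\asymp nh_n^{2s+d}z_j^{-(2s+d)}$, and $nh_n^{2s+d}\ge n^c$ because $\kappa>d$. Since $\log(eW_j)\ge1$, it follows that $\log n\le C(1+\log_+z_j)\log(eW_j)$. Insert this in (\ref{eq:v}), and use $(n\log n)^{-1}=h_n^{2s+\kappa}$ and $\kappa\gamma=d^2$. The result is
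\[v_j\le Ch_n^d\,z_j^{2s\gamma/d}(1+\log_+z_j).\]
If $v_j>0$, then $v_j\ge2^{-jd}=h_n^dz_j^{-d}$, which forces $z_j\ge c$. The sum is therefore at most
\[Ch_n^{sq+d}\sum_{j:\,z_j\ge c}z_j^{-s(q-2\gamma/d)}(1+\log_+z_j)\le Ch_n^{sq+d}.\qedhere\]
\end{proof}

The next lemma is where $m>d/2$ enters the lower bounds. Bounding a likelihood ratio through the overlap of two independent random supports is a standard method in detection problems; see \citet{ACHZ}.

\begin{lemma}\label{lem:cantor}
Let $d/2<m<d$. There are constants $C_1\ge1$ and $\tau>0$, and random probability densities $\mu_l$ on $\Is$ which converge weakly to a random probability measure $\mu$, with the following properties. The measure $\E\mu$ is Lebesgue measure. Almost surely $N_\mu(\rho)\le C_1\rho^{-m}$ for all dyadic $\rho\le1$. For an independent copy $(\mu_l')$,
\[\sup_l\ \E\exp\Big(\tau\int\mu_l\mu_l'\Big)\le2 .\]
\end{lemma}
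\begin{proof}
Choose a power $\beta$ of $2$ and an integer $H$ with $\beta^{d/2}<H\le\beta^m$. Divide $\Is$ into $\beta^d$ congruent cubes and keep $H$ of them, chosen uniformly. Repeat independently inside each kept cube. Let $\mu_l$ be the uniform density on the $H^l$ cubes kept at step $l$.

The mass of a kept cube does not change afterwards, so $\mu_l$ converges weakly on the closed unit cube. As $\E\mu_l=1$, the limit $\mu$ has Lebesgue mean, and almost surely gives no mass to the faces of dyadic cubes. Hence $N_\mu(\beta^{-l})\le H^l\le\beta^{ml}$, and $C_1=\beta^m$ will do.

The number $Z_l$ of cubes kept at step $l$ by both copies is a Galton--Watson process. Its offspring distribution lies in $[0,H]$ and has mean $\theta=H^2/\beta^d>1$. Moreover $I_l=\int\mu_l\mu_l'=\theta^{-l}Z_l$. By Hoeffding's lemma, for $u>0$,
\[\E(e^{uI_{l+1}}\mid Z_l)\le\exp\{(u+u^2H^2\theta^{-l})I_l\}.\]
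Take $\tau=(\theta-1)/(4H^2\theta)\le1/4$, and iterate downwards in $l$ from $u=\tau$. The parameter never exceeds $2\tau$, because $\sum_{l\ge0}4\tau^2H^2\theta^{-l}=\tau$. As $I_0=1$, we get $\E e^{\tau I_l}\le e^{2\tau}\le2$.
\end{proof}

The last lemma hides a smooth bump by means of singular clusters. It adapts moment matching \citep{LNS,WY}: the matched moments are those of the L\'evy measure of the cluster masses, from order two upwards. Fix a smooth $\psi\not\equiv0$, with $0\le\psi\le1$ and compact support in $(0,1)^d$.

\begin{lemma}\label{lem:prior}
Consider one of the two cases
\[\text{(a)}\quad g_0=0,\ \ \lambda_n=\log n;\qquad\qquad\text{(b)}\quad m>d/2,\ \ g_0=\tfrac12\min(1,L),\ \ \lambda_n=\log^4n.\]
Let $h$ be the largest integer power of $2$ not exceeding $(n\lambda_n)^{-1/(2s+\kappa)}$, let $Q=x_Q+h\Is$ be any dyadic cube of side $h$, and put
\[g_1=g_0+\eta h^s\psi((\cdot-x_Q)/h).\]
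If $\eta>0$ is a small enough constant, there are priors $\pi_0,\pi_1$ on $\Ps$ such that $\sqrt f=g_i$ under $\pi_i$, and the total variation distance between $\int P^{\otimes n}\diff\pi_0$ and $\int P^{\otimes n}\diff\pi_1$ tends to $0$. In case (b) both priors are carried by $\Ps_a$.
\end{lemma}
\begin{proof}
\textbf{Construction.} Put $f_i=g_i^2$. For small $\eta$, $\|g_i\|_{C^s}\le L$. In case (a), let $\mu$ be a unit mass at a uniform point of $\Is$, and $C_1=1$. In case (b), take $\mu$, $C_1$ and $\tau$ from Lemma \ref{lem:cantor}. Let $r$ be the smallest integer power of $2$ with
\begin{equation}\label{eq:rlow}
r^\gamma\ge2C_1h^d .
\end{equation}
Then $r^d\asymp h^\kappa$, and $Q$ splits into $M=(h/r)^d\to\infty$ cubes $B$ of side $r$. Let $K=\lceil4\log n\rceil$ and
\[b=K/16\ \text{ in case (a)},\qquad b=\tfrac12(2n\tau f_0r^d)^{1/2}\ \text{ in case (b)},\qquad\delta=\frac b{2K^2}.\]
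In both cases $b\to\infty$. Also $Mb^2/n$ is of order $h^{2s+d}\log^3n$ in case (a), and of order $h^d$ in case (b). Thus
\begin{equation}\label{eq:small}
Mb^2/n\to0,\qquad Mb/n\to0,\qquad M\le n\ \text{ eventually}.
\end{equation}
Define $w=2nr^d(f_1-f_0)/\delta$, which is continuous, non-negative and supported in $Q$. In case (a), $w\le C\eta^2nh^{2s+\kappa}K\le C\eta^2$. In case (b), $w\le C\eta(nh^{2s+\kappa})^{1/2}K^2\le C\eta$. We take $\eta$ so small that $w\le1$.

By Markov's polynomial inequality, $\delta|p'(0)|\le\sup_{[0,b]}|p|$ for every polynomial $p$ of degree at most $K$. The Hahn--Banach and Riesz theorems yield a signed measure $\sigma=\sigma_0-\sigma_1$ on $[0,b]$, with $\sigma_0,\sigma_1\ge0$ of combined mass at most $1$, such that
\begin{equation}\label{eq:mom}
\int z\diff\sigma(z)=\delta,\qquad\int z^j\diff\sigma(z)=0\quad\text{for }j=0\text{ and }2\le j\le K.
\end{equation}
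Let $\mu_B$ be the image of $\mu$ under the homothety from $\Is$ onto $B$, and $\xi_B=w\mu_B$. Under hypothesis $i$, draw independently for each $B$ a Poisson process on $[0,b]$ with intensity $\sigma_i$. To each of its points $z$ attach a \emph{cluster} $z\xi_B/(2n)$, with an independent copy of $\xi_B$ each time. Let $\nu_i$ be the sum of all clusters, and set
\[P=f_i\diff x+\nu_i+p_i\delta_{\{0\}},\qquad p_i=1-\int f_i-\nu_i(\Is),\]
where $\delta_{\{0\}}$ is the unit mass at the origin. The prior $\pi_i$ is the law of $P$ given that there are at most $2M$ clusters. This event has probability tending to $1$.

\ppn\textbf{Membership of $\Ps$.} On that event $\nu_i(\Is)\le Mb/n\to0$, so $p_i\ge1/2$ eventually. For $\rho>h$, $N_{\nu_i}(\rho)\le1$. For $r\le\rho\le h$, $N_{\nu_i}(\rho)\le(h/\rho)^d\le h^dr^{-\gamma}\rho^{-m}$. For $\rho<r$,
\[N_{\nu_i}(\rho)\le2MC_1(r/\rho)^m=2C_1h^dr^{-\gamma}\rho^{-m}.\]
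By (\ref{eq:rlow}), each of these bounds is at most $\rho^{-m}$. The atom at the origin adds one cube, so Assumption \ref{a:nu} holds.

\ppn\textbf{Reduction.} It suffices to compare the mixed laws of a Poisson process with intensity $2nP$, since such a process provides an $n$-sample with probability tending to $1$. By (\ref{eq:mom}), $\E\nu_0-\E\nu_1=(f_1-f_0)\diff x$ before conditioning. Hence $\bar p=\E p_i$ does not depend on $i$. By (\ref{eq:small}), $\bar p\ge1/2$ eventually, and $\operatorname{Var}p_i\le Mb^2/n^2=o(1/n)$.

Poisson laws with means $\lambda,\lambda'$ are within $|\sqrt\lambda-\sqrt{\lambda'}|$ in total variation. So, at a cost of $o(1)$, we may replace $p_i$ by $\bar p$ and remove the conditioning. The atom then contributes an independent process with the same law under both hypotheses, and can be ignored. It remains to compare the laws $\mathbb Q_i$ of the Poisson processes with random intensities $2n(f_i\diff x+\nu_i)$.

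\ppn\textbf{Comparison.} Finite complex measures on the space of finite point configurations in $[0,1]^d$, with multiplicities, form a commutative Banach algebra. The norm is total variation, the product is convolution under superposition, and the unit $1$ is the mass at the empty configuration. For a finite measure $\xi$ on the cube, let $\partial\xi$ be its image on one-point configurations, minus its total mass times $1$. Then $\partial$ is linear, and $\exp(\partial\xi)$ is the law of the Poisson process with intensity $\xi$. Put
\[G=\exp\partial(2nf_0\diff x),\qquad F_B(z)=\E\exp(z\,\partial\xi_B)=\sum_{j\ge0}\frac{z^j}{j!}\,\E(\partial\xi_B)^j,\]
where expectations are taken setwise. As $\|\partial\xi_B\|\le2$, the function $F_B$ is entire and $\|F_B(z)\|\le e^{2|z|}$. By the definition of $w$, $\delta\sum_BF_B'(0)=\partial(2n(f_1-f_0)\diff x)$. The compound Poisson formula gives $\mathbb Q_i=G\exp\Psi_i$, with
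\[\Psi_0=\sum_B\int(F_B-1)\diff\sigma_0,\qquad\Psi_1=\sum_B\Big\{\int(F_B-1)\diff\sigma_1+\delta F_B'(0)\Big\}.\]
Now
\[\mathbb Q_0-\mathbb Q_1=G(\Psi_0-\Psi_1)\int_0^1\exp\{u\Psi_0+(1-u)\Psi_1\}\diff u,\]
and the integrand is a probability measure, so it has norm $1$.

Suppose that $\|GF_B(z)\|\le\Theta$ for all $B$ and all complex $|z|\le2b$. Then the $j$th Taylor coefficient of $GF_B$ has norm at most $\Theta(2b)^{-j}$. By (\ref{eq:mom}), only the coefficients with $j>K$ contribute to $G(\Psi_0-\Psi_1)$. Therefore
\begin{equation}\label{eq:TV}
\|\mathbb Q_0-\mathbb Q_1\|\le M\Theta\sum_{j>K}2^{-j}=M\Theta\,2^{-K}.
\end{equation}
In case (a) we may take $\Theta=e^{4b}=e^{K/4}$, and (\ref{eq:TV}) is at most $ne^{-0.4K}\to0$.

In case (b), first use $\mu_l$ in place of $\mu$, so that $\xi_B$ has a density $\xi$. The measure $G\exp(z\partial\xi)$ has density
\[\mathcal R_z(\xi)=e^{-z\int\xi}\prod_x\Big(1+\frac{z\,\xi(x)}{2nf_0}\Big)\]
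with respect to $G$, the product being over the points of the configuration. For $z\ge0$ this is the Poisson likelihood ratio, and both sides are entire in $z$. The generating functional of the Poisson process gives
\[\int\mathcal R_z(\xi)\overline{\mathcal R_z(\xi')}\diff G=\exp\Big(\frac{|z|^2}{2nf_0}\int\xi\xi'\Big).\]
For an independent copy $\xi'$ we have $\int\xi\xi'\le r^{-d}\int\mu_l\mu_l'$, as $0\le w\le1$. Hence, for $|z|\le2b$,
\[\|G\,\E\exp(z\partial\xi)\|^2\le\int|\E\mathcal R_z(\xi)|^2\diff G\le\E\exp\Big(\tau\int\mu_l\mu_l'\Big)\le2.\]
Let $l\to\infty$. As $w$ is continuous, $\xi$ and all its tensor powers converge weakly. By dominated convergence, $G\,\E\exp(z\partial\xi)$ converges to $GF_B(z)$ against bounded continuous functions. The total variation norm is lower semicontinuous under this convergence. So $\Theta=\sqrt2$ is admissible, and (\ref{eq:TV}) again tends to $0$.
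\end{proof}

\subsection*{Proof of Proposition \ref{p:nn}}

Almost surely, every observation from $\nu$ lies in a charged cube at each scale. For such an observation, let $\rho_i$ be its $k$th neighbour distance in the whole sample. For a genuine one, let $\rho_i$ be its $k$th neighbour distance among genuine observations. In both cases $\rho_i\le R$, and the weights of $X_i$ in $S_n$ and $S_n^\circ$ differ by at most $Cn^{-1/2}\rho_i^{d/2}$. They differ only if $X_i$ is within $\rho_i$ of an observation from $\nu$.

For dyadic $r\le1/2$, consider the observations whose weights differ and for which $\sqrt d\,r<\rho_i\le2\sqrt d\,r$. They lie in at most $CN_\nu(r)$ dyadic cubes of side $r$. Each such cube has diameter $\sqrt d\,r$, so it contains at most $k$ of them of each kind. The total change in weight is thus at most
\[Cn^{-1/2}\sum_{r\le\min(R,1)}N_\nu(r)\,r^{d/2}\le CAn^{-1/2}R^{d/2-m}.\]
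This is the claimed bound.\qed

\subsection*{Proof of Theorem \ref{t:up}}

We use Proposition \ref{p:point} and Theorem \ref{t:main}, whose proofs below do not rely on this one. Put $h'=2^{-J'}\asymp(n^{-1}\log^3n)^{1/(2s+d)}$. Since $f\le L^2$, Bernstein's inequality shows that
\begin{equation}\label{eq:bern}
\Big|\int_Q\phi\diff P_n^\circ-\int_Q\phi f\Big|\le t_{J'}|Q|\sup|\phi|
\end{equation}
fails with probability at most $2e^{-cW_{J'}}$, for each $Q$ of level $J'$. By (\ref{eq:Omega}), with probability $1-O(n^{-2})$, $\Omega_n$ occurs and (\ref{eq:bern}) holds for all these cubes. As $|\hat\alpha^*(\phi)|\le C$ always, we may restrict attention to this event.

Compare the contribution of $Q$ to $\hat\alpha^*(\phi)$ with $\int_Q\phi\diff P_n^\circ$. If $Q$ is contained in no spoiled cube, then $|\hat g^2-f|\le C't_{J'}$ on $Q$ by Proposition \ref{p:point}. Taking $D'=C'+1$, the interval (\ref{eq:clip}) contains $\int_Q\phi\diff P_n^\circ$. The difference is then almost surely zero if $Q$ is not charged, and at most $2D't_{J'}|Q|$ otherwise. If the largest spoiled cube containing $Q$ has level $j\le J'$, then $|\hat g^2-f|\le Ct_j$ on $Q$, and the difference is at most $Ct_j|Q|$. Summing over $Q$,
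\[\Big|\hat\alpha^*(\phi)-\int\phi\diff P_n^\circ\Big|\le C(h')^{s+\gamma}+C\sum_{j\le J'}2^{-js}v_j .\]

If $m\le d/2$, then $2\gamma/d\ge1$, and (\ref{eq:v}) bounds the last sum by
\[C(\log n)\,n^{-\gamma/d}(h')^{s-2s\gamma/d}\le C(\log n)^{1-3\gamma/d}(h')^{s+\gamma}\le Ce_n.\]
If $m>d/2$, Lemma \ref{lem:vol} with $q=1$ bounds it by $Ch_n^{s+d}=Ce_n$. In that case $(h')^{s+\gamma}=o(e_n)$, because
\[\frac12-\frac{s+\gamma}{2s+d}=\frac{d/2-\gamma}{2s+d}<\frac{d/2-\gamma}{2s\gamma/d+d}=\frac12-\frac{s+d}{2s+\kappa}.\]
This proves the first bound. The second follows, since $\int\phi\diff P_n^\circ$ has mean $\alpha^*(\phi)$ and variance at most $1/n$.

Finally,
\[\hat\alpha(\phi)-\alpha(\phi)=\frac12\big\{\hat\alpha^*(\phi/\tilde g)-\alpha^*(\phi/\tilde g)\big\}+\frac12\int\phi\,\frac{(\tilde g-g)^2}{\tilde g}.\]
Conditionally on $\tilde g$, the first term is covered by what precedes, as $|\phi/\tilde g|\le a^{-1/2}$. On $\Ps_a$ we have $|\tilde g-g|\le|\hat g-g|$. By Theorem \ref{t:main}, the second term has mean absolute value at most $C(n^{-2s/(2s+d)}+h_n^{2s+d})$. This is $O(n^{-1/2}+e_n)$ when $s\ge d/2$, because $h_n^{s+d}\le\max(n^{-1/2},e_n)$.\qed

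\subsection*{Proof of Theorem \ref{t:low}}

Let $x_0$ be a Lebesgue point of $\phi$ with $\phi(x_0)\ne0$. Apply Lemma \ref{lem:prior}(b) to the cube $Q$ containing $x_0$. Both $g_1-g_0$ and $f_1-f_0$ are non-negative, supported in $Q$, bounded by $Ch^s$, and have integral at least $ch^{s+d}$. Since $\int_Q|\phi-\phi(x_0)|=o(h^d)$, the values of $T$ under the two priors differ by some $\Delta\ge c|\phi(x_0)|h^{s+d}$ for large $n$.

An estimator defines a test between the priors, by choosing the nearer value. The two error probabilities of this test add up to at least $1-o(1)$. So, for some $P\in\Ps_a$, $|\hat T-T|\ge\Delta/2$ with probability at least $1/2-o(1)$.\qed

\subsection*{Proof of Proposition \ref{p:point}}

The constraint in (\ref{eq:rec}) gives $0\le\hat g\le(2^sD+2)\sum_jt_j\le C$. Extend the sample to an infinite sequence, so that the $Y_B$ are always defined. Over disjoint cells they are independent Poisson variables with means $x_B^2=nP(B)/2$.

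\ppn\textbf{Concentration.} For $Q$ of level $j$, let
\[\Ls_Q(u)=\frac1{M_j}\sum_B\Lambda_{\omega_j}(x_B,y_B(u)).\]
The truncation level $T_j=512e^{32\omega_j^2}$ satisfies $T_j^2=2^{18}\sqrt{eW_j}$. By Lemma \ref{lem:U}, truncation changes each mean by at most $\E U_{\omega_j}^2/T_j\le1/16$. As $M_j\ge W_j$, Hoeffding's inequality gives, for each fixed $u$,
\[\P\big(|\hat\Ls_Q(u)-\Ls_Q(u)|\ge1/8\big)\le2e^{-cM_j/T_j^2}\le2e^{-c\sqrt{W_j}}.\]
Let $E_Q$ be the event that such a deviation occurs for some $u\in\Ns_Q$ with $\|u-g\|_Q\le(2^{s+1}D+2)t_j$. These $u$ form a non-random set of bounded size, so $\P(E_Q)\le Ce^{-c\sqrt{W_j}}$.

\ppn\textbf{Separation.} Suppose that $Q$ is not spoiled. Choose $u^*\in\Ns_Q$ with $\|u^*-g\|_Q\le2t_j$. If the cell $B$ is not charged, then $x_B=y_B(g)$, and by (\ref{eq:r})
\[2^{-d/2}\sqrt\varepsilon\,\frac{|\langle u\rangle_B-\langle g\rangle_B|}{t_j}\le\omega_j|x_B-y_B(u)|\le\sqrt\varepsilon\,\frac{|\langle u\rangle_B-\langle g\rangle_B|}{t_j}.\]
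Since $|\langle u^*\rangle_B-\langle g\rangle_B|\le2t_j$, (\ref{eq:loss}) gives $\Ls_Q(u^*)\le1/4+4\varepsilon/3\le5/16$.

Now let $u\in\Pi_Q$ with $\|u-g\|_Q>Dt_j$. Apply Lemma \ref{lem:poly} to $u$ and $u^*$. At least $5/8$ of the cells are not charged and satisfy $|\langle u\rangle_B-\langle g\rangle_B|\ge\{c_0(D-2)-2\}t_j$. On these cells the loss is at least $1-2/25>9/10$, by (\ref{eq:loss}) and (\ref{eq:D}). Hence $\Ls_Q(u)\ge9/16$.

\ppn\textbf{Induction.} Suppose that $\|\hat u_{Q'}-g\|_Q\le2^sDt_j$, which is true for $j=0$. Then $u^*$ is a candidate in (\ref{eq:rec}), and every candidate is within $(2^{s+1}D+2)t_j$ of $g$. If $Q$ is not spoiled and $E_Q$ does not occur, then $\hat\Ls_Q(u^*)<7/16<\hat\Ls_Q(u)$ for every candidate $u$ with $\|u-g\|_Q>Dt_j$. Thus $\|\hat u_Q-g\|_Q\le Dt_j=2^sDt_{j+1}$, and the induction continues.

Consequently, the error at $x$ is at most $2^sDt_{j(x)}$ on entering level $j(x)$. The remaining steps move the estimate by at most $(2^sD+2)\sum_{j\ge j(x)}t_j\le Ct_{j(x)}$.\qed

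\subsection*{Proof of Theorem \ref{t:main}}

\textbf{Upper bound.} For $q<\infty$, Proposition \ref{p:point} and Fubini's theorem give
\begin{equation}\label{eq:oracle}
\E\|\hat g-g\|_q^q\le C\Big(e^{-n/6}+2^{-Jsq}+\sum_{j\le J}2^{-jsq}e^{-c\sqrt{W_j}}+\sum_{j\le J}2^{-jsq}v_j\Big).
\end{equation}
Since $W_j\ge2^{(J-j)(2s+d)}$, the first three terms are $O(2^{-Jsq})=O(n^{-sq/(2s+d)})$. The last is $O(h_n^{sq+d})$ by Lemma \ref{lem:vol}, as $q\ge2>2\gamma/d$. Jensen's inequality gives the stated bound.

For $q=\infty$, note that $2^{-J'}\le Ch_n$, because $\kappa>d$. On $\Omega_n$, Lemma \ref{lem:vol} then gives $2^{-j(x)}\le Ch_n$ for all $x$, so that $\|\hat g-g\|_\infty\le Ch_n^s$. The complement of $\Omega_n$ is negligible by (\ref{eq:Omega}).

\ppn\textbf{Lower bound.} In Lemma \ref{lem:prior}, $\|g_1-g_0\|_q=\eta\|\psi\|_q\,h^{s+d/q}$. The testing argument used for Theorem \ref{t:low} gives the second term over $\Ps$ from case (a), and its version over $\Ps_a$ from case (b).

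For the first term, let $c_*=\frac34\min(1,L)$. Take $f=c_*^2p$ and $\nu=(1-c_*^2)\delta_{\{0\}}$, where $p$ ranges over the probability densities in a small $C^s$-ball about $1$. These distributions belong to $\Ps_a$, and a sample from $P$ can be simulated from a sample from $p$. The minimax $L_2$-rate for $p$ over such a ball is $n^{-s/(2s+d)}$, by the usual hypercube construction \citep[see][Chapter 2]{Tsybakov}. An estimator of $g$ may be truncated to $[0,L]$ without loss, and then $\|\check g^2-f\|_2\le2L\|\check g-g\|_q$. The bound follows.\qed

\subsection*{Proof of Corollary \ref{c:thick}}

Inequality (\ref{eq:oracle}) holds for any $\nu$. Levels with $r_j\ge\varsigma$ still satisfy (\ref{eq:v}), so the proof of Lemma \ref{lem:vol} bounds their contribution by $Ch_n^{2s+d}$. At the other levels, $v_j\le4A\varsigma^\gamma$, and $v_j=0$ unless $2^{-jd}\le4A\varsigma^\gamma$. They contribute at most $C\varsigma^{\gamma(2s+d)/d}$.

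The first two terms are lower bounds by Theorem \ref{t:main}. For the third, let $\varsigma>0$, choose a dyadic $h$ with $h^d\le\varsigma^\gamma<(2h)^d$, and put $g_1=\eta h^s\psi(\cdot/h)$ and $p=1-\int g_1^2$, with $\eta$ small. The pairs $(g_1^2,\,p\delta_{\{0\}})$ and $(0,\,g_1^2\diff x+p\delta_{\{0\}})$ define the same $P$. Both are admissible, since
\[r^dN_\nu(r)\le\max(h,r)^d+r^d\le2\max(r,\varsigma)^\gamma.\]
The squared $L_2$-distance between their root densities is of order $h^{2s+d}\asymp\varsigma^{\gamma(2s+d)/d}$.\qed

\begin{thebibliography}{99}\small

\bibitem[Arias-Castro et al.(2008)]{ACHZ} Arias-Castro, E., Cand\`es, E.J., Helgason, H. and Zeitouni, O. (2008). Searching for a trail of evidence in a maze. \emph{Ann. Statist.} 36.

\bibitem[Aya Moreno et al.(2017)]{AGP} Aya Moreno, C., Geenens, G. and Penev, S. (2017). Shape-preserving wavelet-based multivariate density estimation. arXiv:1708.08321.

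\bibitem[Beardwood et al.(1959)]{BHH} Beardwood, J., Halton, J.H. and Hammersley, J.M. (1959). The shortest path through many points. \emph{Proc. Cambridge Philos. Soc.} 55.

\bibitem[Brown et al.(2010)]{BCZZZ} Brown, L., Cai, T., Zhang, R., Zhao, L. and Zhou, H. (2010). The root--unroot algorithm for density estimation as implemented via wavelet block thresholding. \emph{Probab. Theory Related Fields} 146.

\bibitem[Byers and Raftery(1998)]{BR} Byers, S. and Raftery, A.E. (1998). Nearest-neighbor clutter removal for estimating features in spatial point processes. \emph{J. Amer. Statist. Assoc.} 93.

\bibitem[Cai and Jin(2010)]{CJ} Cai, T.T. and Jin, J. (2010). Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. \emph{Ann. Statist.} 38.

\bibitem[Carpentier et al.(2021)]{CDRV} Carpentier, A., Delattre, S., Roquain, E. and Verzelen, N. (2021). Estimating minimum effect with outlier selection. \emph{Ann. Statist.} 49.

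\bibitem[Chen et al.(2016)]{CGR} Chen, M., Gao, C. and Ren, Z. (2016). A general decision theory for Huber's $\epsilon$-contamination model. \emph{Electron. J. Stat.} 10.

\bibitem[Donoho et al.(1996)]{DJKP} Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. \emph{Ann. Statist.} 24.

\bibitem[Genovese et al.(2012)]{GPVW} Genovese, C.R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. \emph{Ann. Statist.} 40.

\bibitem[Han et al.(2020)]{HJWW} Han, Y., Jiao, J., Weissman, T. and Wu, Y. (2020). Optimal rates of entropy estimation over Lipschitz balls. \emph{Ann. Statist.} 48.

\bibitem[Le Cam(1973)]{LeCam} Le Cam, L. (1973). Convergence of estimates under dimensionality restrictions. \emph{Ann. Statist.} 1.

\bibitem[Lepski et al.(1999)]{LNS} Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113.

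\bibitem[Liu and Gao(2019)]{LG} Liu, H. and Gao, C. (2019). Density estimation with contamination: minimax rates and theory of adaptation. \emph{Electron. J. Stat.} 13.

\bibitem[Penev and Dechevsky(1997)]{PD} Penev, S. and Dechevsky, L. (1997). On non-negative wavelet-based density estimators. \emph{J. Nonparametr. Stat.} 7.

\bibitem[Pinheiro and Vidakovic(1997)]{PV} Pinheiro, A. and Vidakovic, B. (1997). Estimating the square root of a density via compactly supported wavelets. \emph{Comput. Statist. Data Anal.} 25.

\bibitem[Rinaldo and Wasserman(2010)]{RW} Rinaldo, A. and Wasserman, L. (2010). Generalized density clustering. \emph{Ann. Statist.} 38.

\bibitem[Saha and Ramdas(2025)]{SR} Saha, A. and Ramdas, A. (2025). Density estimation with atoms, and functional estimation for mixed discrete-continuous data. Preprint.

\bibitem[Shrotriya and Neykov(2022)]{SN} Shrotriya, S. and Neykov, M. (2022). Revisiting Le Cam's equation: exact minimax rates over convex density classes. arXiv:2210.11436.

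\bibitem[Tsybakov(2009)]{Tsybakov} Tsybakov, A.B. (2009). \emph{Introduction to Nonparametric Estimation}. Springer.

\bibitem[Uppal et al.(2020)]{USP} Uppal, A., Singh, S. and P\'oczos, B. (2020). Robust density estimation under Besov IPM losses. arXiv:2004.08597.

\bibitem[Wu and Yang(2019)]{WY} Wu, Y. and Yang, P. (2019). Chebyshev polynomials, moment matching, and optimal estimation of the unseen. \emph{Ann. Statist.} 47.

\bibitem[Yukich(1998)]{Yukich} Yukich, J.E. (1998). \emph{Probability Theory of Classical Euclidean Optimization Problems}. Springer.

\end{thebibliography}
\end{document}
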